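# Minimax Entrywise Estimation of Arbitrary Transition Matrices in High Dimensional Heavy-tailed Vector Autoregressive Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Entrywise error bounds for Dantzig-selector-type estimators of a vector autoregression are proportional to the $\ell_1$ norm of the transition matrix, which can grow like the square root of the dimension. We show that this factor can be removed. For elliptical vector autoregressive processes of dimension $d$ and length $T$, we construct an estimator with entrywise error of order $K\sqrt{\tau\log d/T}$. Here $K$ is the normalized $\ell_1$ norm of the inverse scatter matrix, and $\tau$ measures serial dependence. The transition matrix may be fully dense, and no moment or density condition is imposed. The estimator reads the data once and costs $O(d^2T)$ operations. A lower bound over mixing processes matches the rate in $K$, $\tau$, $d$ and $T$ simultaneously. The upper bound also covers elliptical processes that are not $\phi$-mixing. Thresholding gives improved rates for weakly sparse matrices and recovers Granger causality under a signal condition that does not involve the sparsity.

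## 1. Introduction

Vector autoregressive (VAR) models describe how the components of a multivariate time series act on one another. We observe $\boldsymbol X_1,\dots,\boldsymbol X_T\in\mathbb R^d$ with
$$\boldsymbol X_t=\mathbf A\boldsymbol X_{t-1}+\boldsymbol E_t,\qquad t=2,\dots,T,\tag{1.1}$$
and wish to estimate every entry of $\mathbf A$ when $d$ may far exceed $T$. Let $\boldsymbol\Sigma$ be the scatter matrix of $\boldsymbol X_t$, and put
$$K:=\|\boldsymbol\Sigma\|_{\max}\|\boldsymbol\Sigma^{-1}\|_1 .$$

Two families of estimators dominate the literature. Penalized estimators (Basu & Michailidis, 2015) rely on sparsity of $\mathbf A$, as does the debiasing that turns such estimators into entrywise accurate ones (van de Geer et al., 2014). Dantzig-selector-type estimators insert estimated scatter matrices into the Yule–Walker equation. Han et al. (2015) analyzed them for Gaussian processes. Qiu et al. (2015, Theorem 5.3) treated heavy-tailed elliptical processes. With the constants in their density condition held fixed, their bound is
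$$\|\hat{\mathbf A}-\mathbf A\|_{\max}\lesssim(1+M_T)\,K\sqrt{\Theta\log d/T},\tag{1.2}$$
where $M_T$ bounds the $\ell_1$ norm of the transition matrix and $\Theta$ is a sum of $\phi$-mixing coefficients. Liu & Zhang (2021) and Wang & Tsay (2023) replaced ellipticity by moment conditions, and their bounds also carry the factor $M_T$.

This factor can be of order $\sqrt d$ even when $\boldsymbol\Sigma=\mathbf I$ and $\|\mathbf A\|_2=1/2$. The closest result we know for dense coefficients is due to Bradic et al. (2022). It concerns one coefficient of a regression with independent Gaussian observations, and it assumes a sparse row of the precision matrix.

In this paper we prove that
$$\|\hat{\mathbf A}-\mathbf A\|_{\max}\lesssim K\sqrt{\tau\log d/T}\tag{1.3}$$
is attainable with no sparsity of $\mathbf A$ or $\boldsymbol\Sigma^{-1}$, and with no restriction on the tails. We also prove that (1.3) is minimax optimal over mixing processes. To our knowledge, (1.3) is new even for Gaussian VAR processes. For the jointly elliptical processes of Qiu et al. (2015), we show that (1.2) is informative only if the process is Gaussian and $\mathbf A$ is nilpotent. The bound (1.3) has neither restriction.

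The estimator never forms a scatter matrix. It measures the Yule–Walker residual of a running estimate on fresh blocks of data, using ratios that are exactly Cauchy distributed, and corrects the estimate after each block.

Several ingredients have earlier sources. Ratios of consecutive observations go back to Hurwicz (1950). The complex parametrization of the Cauchy family is due to McCullagh (1996), and its estimation by harmonic means to Akaoka et al. (2021). Our iteration is a stochastic primal–dual method with exponential weights (Nemirovski et al., 2009), using the extrapolation step of Chambolle & Pock (2011). Making a residual nearly uncorrelated with many test functions is known as multiaccuracy (Kim et al., 2019). For independent bounded data, no-regret dynamics achieve it at the square-root rate (Haghtalab et al., 2023; Okoroafor et al., 2025). Here the predictor must be linear, the data are dependent and may have no moments, and the iterates must stay bounded in a norm determined by the unknown $\boldsymbol\Sigma$.

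## 2. Background

We fix notation and collect two tools.

### 2.1. Notation

For a matrix $\mathbf M$, let $\|\mathbf M\|_{\max}$ be the largest absolute entry and $\|\mathbf M\|_2$ the spectral norm. Let $\|\mathbf M\|_1$ and $\|\mathbf M\|_\infty$ be the largest absolute column and row sums. We write $\|\mathbf v\|_{\mathbf M}^2=\mathbf v^\top\mathbf M\mathbf v$ and $\mathrm i=\sqrt{-1}$. The letters $C,c$ denote positive absolute constants, which may change between occurrences unless they carry a subscript. Throughout, $d\ge2$, $\delta\in(0,1)$ and $\ell:=\log(2d/\delta)$.

### 2.2. Ratios of Elliptical Variables

For positive definite $\boldsymbol\Gamma$, we write $\boldsymbol W\sim\mathrm{EC}(\mathbf 0,\boldsymbol\Gamma,\xi)$ if $\boldsymbol W$ has the law of $\xi\boldsymbol\Gamma^{1/2}\boldsymbol U$, where $\boldsymbol U$ is uniform on the unit sphere and $\xi>0$ is independent of $\boldsymbol U$. The following facts are classical.

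**Lemma 2.1.** *Let $\boldsymbol W\sim\mathrm{EC}(\mathbf 0,\boldsymbol\Gamma,\xi)$, and let $\mathbf u,\mathbf v$ be linearly independent. Then $R=\mathbf u^\top\boldsymbol W/\mathbf v^\top\boldsymbol W$ is Cauchy. Its location $\mu$ and scale $\varsigma$ satisfy*
$$\mu=\frac{\mathbf u^\top\boldsymbol\Gamma\mathbf v}{\mathbf v^\top\boldsymbol\Gamma\mathbf v},\qquad \varrho^2:=\mu^2+\varsigma^2=\frac{\mathbf u^\top\boldsymbol\Gamma\mathbf u}{\mathbf v^\top\boldsymbol\Gamma\mathbf v}.$$
*Moreover, for all real $y$,*
$$\mathbb E\frac1{R+\mathrm i}=\frac1{\mu+\mathrm i(1+\varsigma)},\qquad \mathbb P(|R|\le\varrho e^y)=\frac12+\frac1\pi\arctan\Big(\frac\varrho\varsigma\sinh y\Big).\tag{2.1}$$

*Proof.* The ratio does not involve $\xi$, so we may take $\boldsymbol W$ Gaussian and regress the numerator on the denominator. The first identity in (2.1) is Poisson's formula on the upper half-plane. For the second, $\pi\mathbb P(|R|\le z)$ is the angle subtended by $[-z,z]$ at $\mu+\mathrm i\varsigma$. Its cotangent is $(\varrho^2-z^2)/(2z\varsigma)$. ∎

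### 2.3. Gaussian Decoupling

**Proposition 2.2** (Chen et al., 2015, Theorem 1(i)). *Let $(\boldsymbol U_1,\dots,\boldsymbol U_n)$ be centered and jointly Gaussian, with covariance at most $p\,\mathrm{diag}(\mathrm{Cov}\,\boldsymbol U_1,\dots,\mathrm{Cov}\,\boldsymbol U_n)$ in the semidefinite order. Then, for nonnegative measurable $f_1,\dots,f_n$,*
$$\mathbb E\prod_t f_t(\boldsymbol U_t)\le\prod_t\big(\mathbb Ef_t(\boldsymbol U_t)^p\big)^{1/p}.$$

## 3. Model

We use the model of Qiu et al. (2015, Definition 3.1). Their requirement of absolute continuity is not needed.

**Definition 3.1.** *A sequence satisfying (1.1) is an elliptical VAR process if the pairs $(\boldsymbol X_{t-1},\boldsymbol E_t)$ are stationary with law $\mathrm{EC}(\mathbf 0,\mathrm{diag}(\boldsymbol\Sigma,\boldsymbol\Psi),\xi)$, where $\boldsymbol\Sigma$ and $\boldsymbol\Psi$ are positive definite.*

Comparing the laws of $\mathbf v^\top\boldsymbol X_1$ and $\mathbf v^\top\boldsymbol X_2$ gives
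$$\boldsymbol\Sigma=\mathbf A\boldsymbol\Sigma\mathbf A^\top+\boldsymbol\Psi.\tag{3.1}$$
Hence $\mathbf B:=\boldsymbol\Sigma^{-1/2}\mathbf A\boldsymbol\Sigma^{1/2}$ satisfies $\|\mathbf B\|_2<1$, and the correlation time
$$\tau_A:=\min\{k\ge1:\|\mathbf B^k\|_2\le1/2\}$$
is finite. If $\|\mathbf A\|_2<1$, then $\tau_A\le\lceil\log(2\sqrt{\mathrm{cond}(\boldsymbol\Sigma)})/(1-\|\mathbf A\|_2)\rceil$.

Lemma 2.1 immediately gives a form of the Yule–Walker equation that does not depend on $\xi$.

**Proposition 3.2.** *Let $\mathbf a^\top$ be row $j$ of $\mathbf A$, and let $\mathbf b\in\mathbb R^d$. The ratio $(X_{tj}-\mathbf b^\top\boldsymbol X_{t-1})/X_{t-1,k}$ is Cauchy with*
$$\mu=\frac{[\boldsymbol\Sigma(\mathbf a-\mathbf b)]_k}{\Sigma_{kk}},\qquad\varrho^2=\frac{\|\mathbf a-\mathbf b\|_{\boldsymbol\Sigma}^2+\Psi_{jj}}{\Sigma_{kk}}.$$

The spread of this ratio depends on $\|\mathbf a-\mathbf b\|_{\boldsymbol\Sigma}$ and not on any $\ell_1$ norm. By (3.1), $\|\mathbf a\|_{\boldsymbol\Sigma}^2\le\Sigma_{jj}$, however dense $\mathbf a$ is. The method below is built on these two facts.

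## 4. Method

The method has one tuning parameter $\tau\ge1$. Set
$$\lambda=\sqrt{\frac{\tau\ell}T},\quad m=\big\lceil\sqrt{\tau T}+\tau\ell\big\rceil,\quad N=\Big\lfloor\frac T{4m}\Big\rfloor,\quad\gamma=\frac{\lambda m}\tau,\quad\eta=\frac{c_1}{N\lambda},$$
where $c_1$ is an absolute constant fixed in Appendix C. Let $t_n=\lfloor T/2\rfloor+2mn$, and define the windows
$$I_0=\{m+2,\dots,t_0\},\qquad I_n=\{t_{n-1}+m+1,\dots,t_n\},\quad n=1,\dots,N.$$

**Standardization.** Let $\hat\sigma_k$ be a median of $\{|X_{tk}/X_{t1}|:t\in I_0\}$. Put $\mathbf D=\mathrm{diag}(\hat\sigma_1,\dots,\hat\sigma_d)$ and $\boldsymbol Y_t=\mathbf D^{-1}\boldsymbol X_t$.

**Iteration for row $j$.** Let $h(z)=\mathrm{Re}(z)/\max(|z|^2,10^{-2})$, which equals $\mathrm{Re}(1/z)$ when $|z|\ge1/10$. Start from $\mathbf b_1=\mathbf S_0=\mathbf w_0=\mathbf 0$. For $n=1,\dots,N$:

1. Estimate the residual by the vector $\hat{\mathbf g}_n$ with entries
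$$\hat g_{nk}=h\Big(\frac1m\sum_{t\in I_n}\frac1{R_{tk}+\mathrm i}\Big),\qquad R_{tk}=\frac{Y_{tj}-\mathbf b_n^\top\boldsymbol Y_{t-1}}{Y_{t-1,k}}.$$
2. Set $\mathbf S_n=\mathbf S_{n-1}+\hat{\mathbf g}_n$ and $w_{nk}=\sinh(\gamma S_{nk})/\sum_{l=1}^d\cosh(\gamma S_{nl})$.
3. Set $\mathbf b_{n+1}=\mathbf b_n+\eta(2\mathbf w_n-\mathbf w_{n-1})$.

**Output.** Let row $j$ of $\mathbf M$ be $N^{-1}\sum_{n=1}^N\mathbf b_n^\top$. The estimator and its version thresholded at $2\epsilon$ are
$$\hat{\mathbf A}=\mathbf D\mathbf M\mathbf D^{-1},\qquad\tilde A_{jk}=\hat A_{jk}\,1\{|\hat A_{jk}|>2\epsilon\}.\tag{4.1}$$

**Remark 4.1.** One round costs $O(md)$ operations per row, and the rows can be processed in parallel. The total cost is $O(d^2T)$, the same order as forming a sample covariance matrix. The estimator depends on each pair $\boldsymbol W_t:=(\boldsymbol X_{t-1}^\top,\boldsymbol X_t^\top)^\top$ only through its direction.

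## 5. Theoretical Properties

We now state the rates of convergence. The proofs are in the appendices.

Definition 3.1 specifies only the law of consecutive pairs, so a condition on the path is needed. For a stationary process, recall the mixing coefficient
$$\phi(n)=\sup\big\{|\mathbb P(H\mid H')-\mathbb P(H)|:H'\in\sigma(\boldsymbol X_t:t\le0),\ H\in\sigma(\boldsymbol X_t:t\ge n),\ \mathbb P(H')>0\big\}.$$

**Condition 1.** *One of the following holds, and $\tau_0$ is defined accordingly.*

*(a) The observations are a stretch of a stationary process, and $\tau_0=1+\sum_{n=1}^T\phi(n)$.*

*(b) $(\boldsymbol X_1,\boldsymbol E_2,\dots,\boldsymbol E_T)\sim\mathrm{EC}(\mathbf 0,\mathrm{diag}(\boldsymbol\Sigma,\boldsymbol\Psi,\dots,\boldsymbol\Psi),\xi')$ for some $\xi'$, and $\tau_0=\tau_A$.*

*(c) Given $\boldsymbol X_1,\dots,\boldsymbol X_{t-1}$, the direction of $\boldsymbol\Psi^{-1/2}\boldsymbol E_t$ is uniform on the sphere. Further, $d\ge\tau_A^3T\ell$ and $\tau_0=\tau_A$.*

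Case (b) includes every stationary Gaussian VAR process with nonsingular i.i.d. innovations. It is the joint law that Qiu et al. (2015) assign to their model in their Proposition 3.5 and use in their simulations. Case (c) covers, in high dimensions, the Markov chain of their Remark 3.2 with any generating variate. The volatility of that chain need not mix.

The quantity in (1.2) is $\Theta=\sum_{n=1}^T\Phi(n)$, where $\Phi(n)$ is the largest mixing coefficient at lag $n$ among the scalar series $X_{tj}$, $X_{tj}\pm X_{tk}$ and $X_{tj}\pm X_{t+1,k}$. Case (a) uses the coefficient of the vector process, which can be larger. In case (b), however, our requirement is weaker than theirs.

**Proposition 5.1.** *Suppose every finite stretch of an elliptical VAR process $\{\boldsymbol X_t\}_{t\in\mathbb Z}$ satisfies (b). If $\Theta<T/2$, then the process is Gaussian, $\Theta$ is an integer, and $\mathbf A^\Theta=\mathbf 0$. In particular, $\tau_A\le\Theta$.*

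The next two results hold for absolute constants $C_0,C_1,c_0>0$ under the scaling
$$\tau\ge C_1\tau_0,\qquad\lambda=\sqrt{\tau\ell/T}\le c_0.\tag{5.1}$$
The first controls ratios whose coefficients are chosen from past data.

**Lemma 5.2.** *Let an elliptical VAR process satisfy Condition 1 and (5.1). On a possibly enlarged probability space there is a filtration $(\mathcal F_t)$, to which the directions of $\boldsymbol W_t$ are adapted, with the following property.*

*Let $r\ge1$, let $I=\{r+m+1,\dots,r'\}$ be nonempty with $r'\le T$, and let $\mathbf u,\mathbf v$ be linearly independent and $\mathcal F_r$-measurable. Let $\hat F$ be the empirical distribution function of $\{\mathbf u^\top\boldsymbol W_t/\mathbf v^\top\boldsymbol W_t\}_{t\in I}$, and let $F$ be the Cauchy distribution function that Lemma 2.1 assigns to $\mathbf u,\mathbf v$. Then there is an event $\mathcal G\in\mathcal F_{r'}$ with $\mathbb P(\mathcal G^c)\le\delta/(4Nd^2)$ such that, for all real $x,\theta$,*
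$$\mathbb E\big[1_{\mathcal G}\,e^{\theta(\hat F(x)-F(x))}\mid\mathcal F_r\big]\le\exp\big(\theta^2\tau/|I|+|\theta|\lambda\big).\tag{5.2}$$

Our main theorem follows.

**Theorem 5.3.** *Let an elliptical VAR process satisfy Condition 1 and (5.1). With probability at least $1-\delta$,*
$$\big|[(\hat{\mathbf A}-\mathbf A)\boldsymbol\Sigma]_{jk}\big|\le C_0\lambda\sqrt{\Sigma_{jj}\Sigma_{kk}}\quad\text{for all }j,k,\tag{5.3}$$
*and consequently*
$$\|\hat{\mathbf A}-\mathbf A\|_{\max}\le C_0K\sqrt{\frac{\tau\log(2d/\delta)}T}.\tag{5.4}$$
*Suppose also that $\max_j\sum_k|A_{jk}|^\alpha\le s$ for some $\alpha\in[0,1)$, with $0^0=0$. On the same event, every $\epsilon\ge C_0K\lambda$ gives*
$$\|\tilde{\mathbf A}-\mathbf A\|_\infty\le3s\,\epsilon^{1-\alpha}.\tag{5.5}$$

**Remark 5.4.** Take $\delta=d^{-2}$, $\tau=C_1\tau_0$ and $\epsilon=C_0K\lambda$. Compared with the two bounds of Qiu et al. (2015, Theorem 5.3), (5.4) removes the factor $1+M_T$ and (5.5) removes the factor $(1+M_T)^{1-\alpha}$. Their density condition is not needed, and the constants are the same for every $\xi$. For bounded $K$ and $\tau_0$, all entries of an arbitrary transition matrix are estimated consistently once $\log d=o(T)$.

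The bound (5.3) holds however ill-conditioned $\boldsymbol\Sigma$ is. Computing $\hat{\mathbf A}$ requires an upper bound on $\tau_0$ only. Thresholding also requires an upper bound on $K$.

The factors that remain in (5.4) are necessary. Let $\mathcal E(\kappa,\tau)$ be the class of elliptical VAR processes satisfying (a) with $K\le\kappa$ and $\tau_0\le\tau$.

**Theorem 5.5.** *Let $\kappa\ge4$, $\tau\ge10$, $d\ge\max(T^3,C)$ and $\kappa\sqrt{\tau\log d/T}\le1$. Then*
$$\inf_{\check{\mathbf A}}\ \sup_{\mathcal E(\kappa,\tau)}\ \mathbb P\Big(\|\check{\mathbf A}-\mathbf A\|_{\max}\ge c\,\kappa\sqrt{\frac{\tau\log d}T}\Big)\ge\frac25,$$
*where the infimum is over all estimators. For $\tau=10$, the bound already holds over the Gaussian VAR processes in this class that have i.i.d. innovations and $\mathbf A^2=\mathbf 0$.*

## 6. Granger Causality

Suppose the innovations are independent of the past, second moments are finite, and no component is perfectly predictable from the others. For $j\ne k$, series $k$ then Granger causes series $j$ exactly when $A_{jk}\ne0$ (Qiu et al., 2015, Theorem 6.2). Theorem 5.3 recovers this pattern.

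**Corollary 6.1.** *Under Condition 1 and (5.1), let $\epsilon\ge C_0K\lambda$. If every nonzero entry of $\mathbf A$ exceeds $3\epsilon$ in absolute value, then $\mathrm{sign}(\tilde{\mathbf A})=\mathrm{sign}(\mathbf A)$ with probability at least $1-\delta$.*

*Proof.* On the event (5.4), the estimate of a zero entry is at most $\epsilon$ in absolute value. The estimate of a nonzero entry has the correct sign and exceeds $2\epsilon$ in absolute value. ∎

For example, let $\mathbf A$ be block diagonal with blocks $\mathbf H/(2\sqrt s)$, where $\mathbf H$ is an $s\times s$ Hadamard matrix. Take $\boldsymbol\Psi=\frac34\mathbf I$ in case (b). Then $\boldsymbol\Sigma=\mathbf I$, $K=\tau_A=1$ and $M_T=\sqrt s/2$. A bound containing the factor $M_T$ guarantees sign recovery for $T\gtrsim s^2\log d$. Corollary 6.1 needs only $T\gtrsim s\log d$.

## 7. Conclusion

The $\ell_1$ norm of the transition matrix is not an obstacle to entrywise estimation in elliptical VAR processes. Cauchy ratios measure the Yule–Walker residual without reference to the tails, and a one-pass iteration reduces that residual to order $\sqrt{\tau\log d/T}$. The resulting entrywise rate is minimax over mixing processes. We have not optimized the constants. We also leave open whether the dependence on $\tau_A$ is sharp in cases (b) and (c), and whether the dimension requirement in (c) can be dropped.

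## Appendix A. Proof of Lemma 5.2

We first record relations among the parameters. Since $m/T\le3\lambda$, a small $c_0$ gives $m\le T/16$. It follows that
$$\frac T8\le Nm\le\frac T4,\qquad|I_0|\ge\frac T4,\qquad\gamma\ge\sqrt\ell\ge1,\qquad\frac\tau m=\frac\lambda\gamma,\qquad\frac\ell\gamma\le8N\lambda.\tag{A.1}$$
In this appendix, $n=|I|$ and $\mathbb E_r$ is expectation under a regular conditional distribution given $\mathcal F_r$.

### A.1. Case (a)

The argument is a conditional version of a standard inequality for mixing sequences; compare Dedecker & Prieur (2005). Use the natural filtration, let $\mathcal G$ be the whole space, and set $\phi(0)=1$.

List the variables $1\{\mathbf u^\top\boldsymbol W_t/\mathbf v^\top\boldsymbol W_t\le x\}-F(x)$, $t\in I$, as $V_1,\dots,V_n$. For $t'<t$, the conditional law of $\boldsymbol W_t$ given $\mathcal F_{t'}$ is almost surely within $\phi(t-t'-1)$ of its marginal law in total variation. Hence $|\mathbb E_rV_k|\le\phi(m)$. For $i<k$, the conditional mean of $V_k$ at the time of $V_i$ is at most $\phi(k-i-1)$ in absolute value.

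Put $y=\theta/n$. If $|y|>1$, then (5.2) follows from $|\theta|\le\theta^2/n$. Otherwise let $L_k=e^{y(V_1+\dots+V_k)}$, $L_0=1$ and $M_k=\max_{0\le i\le k}\mathbb E_rL_i$. Write $L_{k-1}=1+\sum_{i=1}^{k-1}(L_i-L_{i-1})$ and use $|L_i-L_{i-1}|\le2|y|L_{i-1}$. This gives
$$|\mathbb E_rV_kL_{k-1}|\le\phi(m)+2|y|\tau_0M_{k-1}.$$
Since $e^{yV_k}\le1+yV_k+y^2$ and $M_{k-1}\ge1$,
$$M_k\le M_{k-1}\big(1+|y|\phi(m)+3y^2\tau_0\big).$$
Thus $M_n\le\exp(|\theta|\phi(m)+3\theta^2\tau_0/n)$. Monotonicity of $\phi$ gives $\phi(m)\le\tau_0/m\le\lambda$, and (5.2) follows.

### A.2. Cases (b) and (c)

**Gaussian representation.** Let $\boldsymbol Z_t=\boldsymbol\Sigma^{-1/2}\boldsymbol X_t$. In both cases we can write $\boldsymbol\Psi^{-1/2}\boldsymbol E_t=\nu_t\boldsymbol G_t$, where $\nu_t>0$ and $\boldsymbol G_t$ is standard Gaussian, $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.

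- In case (b), multiply the direction of the whole whitened vector by an independent $\chi_{Td}$ variable. This gives independent $\boldsymbol G_1,\dots,\boldsymbol G_T$ with $\nu_t\equiv\nu$ and $\boldsymbol Z_1=\nu\boldsymbol G_1$. Take $\mathcal F_t=\sigma(\boldsymbol G_1,\dots,\boldsymbol G_t)$.
- In case (c), multiply the direction of each $\boldsymbol\Psi^{-1/2}\boldsymbol E_t$ by its own independent $\chi_d$ variable. Let $\mathcal F_t$ be generated by the observations and these variables up to time $t$.

By Gram–Schmidt, $(\mathbf u^\top\boldsymbol W_t,\mathbf v^\top\boldsymbol W_t)$ is an invertible linear image of $\mathbf P_1\boldsymbol Z_{t-1}+\nu_t\mathbf P_2\boldsymbol G_t$. Here $(\mathbf P_1,\mathbf P_2)$ is an $\mathcal F_r$-measurable $2\times2d$ matrix with orthonormal rows. The ratio is at most $x$ exactly when this planar vector lies in a double cone $\mathcal C$ bounded by two lines. The standard Gaussian measure of $\mathcal C$ is $F(x)$.

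Put $\mathbf Q_0=\mathbf P_2$ and $\mathbf Q_k=\mathbf P_1\mathbf B^{k-1}\boldsymbol\Sigma^{-1/2}\boldsymbol\Psi^{1/2}$ for $k\ge1$. By (3.1), $\|\mathbf Q_k\|_2\le\|\mathbf B^{k-1}\|_2$. Iterating (1.1) shows that the planar vector divided by $\nu_t$ equals $\boldsymbol U_t+\boldsymbol\Delta_t$, where
$$\boldsymbol U_t=\sum_{i=r+1}^t\mathbf Q_{t-i}\boldsymbol G_i,\qquad\boldsymbol\Delta_t=\frac{\mathbf P_1\mathbf B^{t-1-r}\boldsymbol Z_r}{\nu_t}+\sum_{i=r+1}^{t-1}\Big(\frac{\nu_i}{\nu_t}-1\Big)\mathbf Q_{t-i}\boldsymbol G_i.\tag{A.2}$$
Define $\mathcal G=\{\max_{t\in I}\|\boldsymbol\Delta_t\|_2\le\lambda/4\}\in\mathcal F_{r'}$.

**Probability of $\mathcal G$.** Submultiplicativity gives $\|\mathbf B^k\|_2\le2^{-\lfloor k/\tau_A\rfloor}$. Let $\beta=2\cdot2^{-m/(2\tau_A)}$ and $y=\ell+\sqrt{T/\tau}$. We have $m/\tau_A\ge C_1y$, and each of $d,1/\delta,N,1/\lambda$ is at most $e^y$. For large $C_1$, therefore,
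$$\beta\le\frac{\lambda\delta}{32Nd^3}.\tag{A.3}$$

In case (b), the sum in $\boldsymbol\Delta_t$ vanishes and $\boldsymbol Z_r/\nu$ is standard Gaussian. Markov's inequality gives $\mathbb P(\mathcal G^c)\le4\beta\sqrt d/\lambda$, which suffices by (A.3).

In case (c), each of $\boldsymbol Z_{t-1}$, $\nu_t\boldsymbol G_t$ and $\boldsymbol Z_t$ is the image of the spherical vector $(\boldsymbol Z_{t-1},\nu_t\boldsymbol G_t)$ under a $d\times2d$ matrix with orthonormal rows. For $\boldsymbol Z_t$ this follows from (3.1). The ratio of any two of their norms therefore has the law of a ratio of two, possibly dependent, $\chi_d$ variables.

Note that $N\le T\le d$ and $\ell/d\le1/T\le c_0^2$. Apply Gaussian concentration and a union bound over at most $4d^2$ events. With probability at least $1-\delta/(4Nd^2)$, for all $2\le t\le T$ and $r<i\le t$,
$$\Big|\log\frac{\|\nu_t\boldsymbol G_t\|_2}{\|\boldsymbol Z_{t-1}\|_2}\Big|+\Big|\log\frac{\|\boldsymbol Z_t\|_2}{\|\nu_t\boldsymbol G_t\|_2}\Big|+\Big|\log\frac{\|\boldsymbol G_t\|_2}{\sqrt d}\Big|\le C\sqrt{\frac\ell d},$$
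$$\|\mathbf Q_{t-i}\boldsymbol G_i\|_2\le C\sqrt\ell\,\|\mathbf Q_{t-i}\|_2.$$
On this event, $|\log(\nu_{t+1}/\nu_t)|\le\varepsilon:=C\sqrt{\ell/d}$ and $\|\boldsymbol Z_r\|_2/\nu_{r+1}\le2\sqrt d$. Also $\varepsilon\tau_A\le C/\sqrt T\le Cc_0$, so $e^\varepsilon\le2^{1/(2\tau_A)}$ for small $c_0$.

For $t\in I$, the first term of $\boldsymbol\Delta_t$ then has norm at most $2\sqrt d\,\beta\le\lambda/8$. The second has norm at most
$$C\sqrt\ell\sum_{k\ge1}k\varepsilon e^{k\varepsilon}\|\mathbf B^{k-1}\|_2\le\frac{C\tau_A^2\ell}{\sqrt d}\le C\sqrt{\frac{\tau_A\ell}T}\le\frac{C\lambda}{\sqrt{C_1}}\le\frac\lambda8$$
for large $C_1$. Hence $\mathcal G$ holds.

**Exponential moment.** Given $\mathcal F_r$, the vectors $\boldsymbol U_t$, $t\in I$, are centered and jointly Gaussian. Add $\mathbf P_1\mathbf B^{t-1-r}\boldsymbol G'$ to $\boldsymbol U_t$, where $\boldsymbol G'$ is an independent standard Gaussian vector. The result is a stationary sequence with marginal covariance $\mathbf I_2$ whose lag-$k$ covariance has norm at most $\|\mathbf B^{k-1}\|_2$. Consequently,
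$$(1-\beta^2)\mathbf I_2\preceq\mathrm{Cov}\,\boldsymbol U_t\preceq\mathbf I_2,\qquad\mathrm{Cov}(\boldsymbol U_t)_{t\in I}\preceq\Big(1+2\sum_{k\ge0}\|\mathbf B^k\|_2\Big)\mathbf I\preceq5\tau_A\mathbf I.$$
So Proposition 2.2 applies with $p=10\tau_A$. Together with Hoeffding's lemma, it gives, for every $[0,1]$-valued $f$,
$$\mathbb E_r\exp\Big(\frac\theta n\sum_{t\in I}\big(f(\boldsymbol U_t)-\mathbb E_rf(\boldsymbol U_t)\big)\Big)\le e^{p\theta^2/(8n)}\le e^{\tau\theta^2/n}.\tag{A.4}$$

Let $\mathcal N$ be the set of points within $\lambda/4$ of the two lines bounding $\mathcal C$. Its standard Gaussian measure is at most $\lambda/2$. The conditional law of $\boldsymbol U_t$ is within $C\beta^2\le\lambda/2$ of the standard Gaussian law in total variation. Hence $f_-=1_{\mathcal C\setminus\mathcal N}$ and $f_+=1_{\mathcal C\cup\mathcal N}$ satisfy $|\mathbb E_rf_\pm(\boldsymbol U_t)-F(x)|\le\lambda$. On $\mathcal G$,
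$$f_-(\boldsymbol U_t)\le1_{\mathcal C}(\boldsymbol U_t+\boldsymbol\Delta_t)\le f_+(\boldsymbol U_t).$$
Applying (A.4) to $f_+$ when $\theta\ge0$, and to $f_-$ when $\theta<0$, proves (5.2). ∎

## Appendix B. Standardization and Residual Estimates

The scatter matrices are defined only up to a common factor, so we normalize $\Sigma_{11}=1$. Put $\bar{\boldsymbol\Sigma}=\mathbf D^{-1}\boldsymbol\Sigma\mathbf D^{-1}$ and $\bar{\mathbf A}=\mathbf D^{-1}\mathbf A\mathbf D$. Define
$$\mathcal P=\Big\{\max_k|\log\bar\Sigma_{kk}|\le160\lambda\Big\}\in\mathcal F_{t_0}.$$

**Lemma B.1.** *$\mathbb P(\mathcal P^c)\le8de^{-4\ell}+\delta/(4Nd)$.*

*Proof.* We have $\bar\Sigma_{11}=1$. For $k\ge2$, apply Lemma 5.2 with $r=1$ to the ratios $X_{tk}/X_{t1}$, $t\in I_0$. For these, $\varrho^2=\Sigma_{kk}$. By Chernoff's bound and (A.1),
$$\mathbb P\big(\mathcal G,\ |\hat F(x)-F(x)|>9\lambda\big)\le2e^{-16\lambda^2|I_0|/\tau}\le2e^{-4\ell}.$$
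Use this at the four points $\pm\varrho e^{\pm80\lambda}$. By (2.1) and $\arctan y\ge\pi y/4$ on $[0,1]$,
$$\mathbb P(|R|\le\varrho e^{80\lambda})\ge\tfrac12+20\lambda,\qquad\mathbb P(|R|\le\varrho e^{-80\lambda})\le\tfrac12-20\lambda.$$
Outside the exceptional events, the empirical frequencies differ from these by at most $18\lambda$. Hence $|\log(\hat\sigma_k/\varrho)|\le80\lambda$. A union bound over $k$ finishes the proof. ∎

Fix a row $j$. From now on, $\mathbf a^\top$ is row $j$ of $\bar{\mathbf A}$, and $\|\cdot\|$ means $\|\cdot\|_{\bar{\boldsymbol\Sigma}}$. On $\mathcal P$, for small $c_0$, we have $\bar\Sigma_{kk}\in[1/2,2]$. With (3.1), this gives
$$\|\mathbf a\|^2+\Psi_{jj}/\hat\sigma_j^2\le2,\qquad\|\mathbf w\|^2\le2\|\mathbf w\|_1^2\ \text{ for all }\mathbf w.\tag{B.1}$$
Let $\mathbf g_n=\bar{\boldsymbol\Sigma}(\mathbf a-\mathbf b_n)$ and $\boldsymbol\zeta_n=\hat{\mathbf g}_n-\mathbf g_n$. The coefficient vectors of the ratios $R_{tk}$, $t\in I_n$, are $\mathcal F_{t_{n-1}}$-measurable. They are linearly independent because only the numerator involves $\boldsymbol X_t$. Let $\mathcal G_{nk}$ be the corresponding event from Lemma 5.2.

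**Lemma B.2.** *There is an absolute constant $C_2$ such that, on $\mathcal P\cap\{\|\mathbf a-\mathbf b_n\|\le3\}$,*
$$\mathbb E\big[1_{\mathcal G_{nk}}e^{\pm2\gamma\zeta_{nk}}\mid\mathcal F_{t_{n-1}}\big]\le e^{2C_2\gamma\lambda}.$$

*Proof.* Write $\mathbb E^*[\,\cdot\,]=\mathbb E[1_{\mathcal G_{nk}}\,\cdot\mid\mathcal F_{t_{n-1}}]$. By Proposition 3.2 and (B.1), the Cauchy law $F$ has $\mu=g_{nk}/\bar\Sigma_{kk}$ and $\varrho^2\le22$. In particular, $|\mu-g_{nk}|\le C\lambda$.

Let $z_0=(\mu+\mathrm i(1+\varsigma))^{-1}$, and let $\hat z$ be the argument of $h$ in the definition of $\hat g_{nk}$. Then $|z_0|\ge1/6$ and $h(z_0)=\mu$. The function $h$ is bounded by $10$ and equals $\mathrm{Re}(1/z)$ within distance $1/15$ of $z_0$. Therefore
$$\big|\zeta_{nk}+\mathrm{Re}\big((\hat z-z_0)/z_0^2\big)\big|\le C\lambda+C|\hat z-z_0|^2.\tag{B.2}$$

By (2.1) and integration by parts,
$$\hat z-z_0=\int\frac{\hat F(x)-F(x)}{(x+\mathrm i)^2}\,dx.$$
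Let $V=\mathrm{Re}(\omega(\hat z-z_0))$, where $\omega$ is $\mathcal F_{t_{n-1}}$-measurable and $|\omega|=1$. Then $V$ is the average, under the standard Cauchy density, of $\hat F-F$ times a function bounded by $\pi$. Jensen's inequality, (5.2) and $\tau/m=\lambda/\gamma$ give
$$\mathbb E^*e^{\theta V}\le\exp\big(\pi^2\theta^2\lambda/\gamma+\pi|\theta|\lambda\big)\quad\text{for all }\theta.\tag{B.3}$$
For $|\theta|\le C\gamma$, the right side is at most $e^{C\gamma\lambda}$.

Next let $q=C'\gamma$, where $C'$ is any fixed absolute constant, and let $G$ be an independent standard normal variable. Use (B.3) and $\sqrt{2q}\,|G|\le q+G^2/2$ to obtain
$$\mathbb E^*e^{qV^2}=\mathbb E_G\mathbb E^*e^{\sqrt{2q}\,GV}\le e^{\pi q\lambda}\,\mathbb E_Ge^{(2\pi^2C'+\pi/2)\lambda G^2}\le e^{C\gamma\lambda}.\tag{B.4}$$
The last step uses $\gamma\ge1$ and a sufficiently small $c_0$.

Finally, apply Hölder's inequality with three factors to (B.2). The linear term is controlled by (B.3), since $|z_0|^{-2}\le36$. The squared real and imaginary parts of $\hat z-z_0$ are controlled by (B.4). ∎

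## Appendix C. Proof of Theorem 5.3

Set $c_1=1/\max(288,C_2+17)$. If $\tau\ell\le\sqrt{\tau T}$, then $m\le3\sqrt{\tau T}$, and (A.1) gives $\eta\gamma\le8c_1m^2/(\tau T)\le1/4$. Otherwise $m\le3\tau\ell$, and $\eta\le8c_1m/(T\lambda)\le\lambda/4$. In both cases,
$$4\eta-1/\gamma\le\lambda,\qquad\eta\le1/4.\tag{C.1}$$

**Step 1: an energy inequality.** Fix a row and work on $\mathcal P$. Let $\mathbf q_n=\eta\sum_{i\le n}\mathbf w_i$, so that $\mathbf b_{n+1}=\mathbf q_n+\eta\mathbf w_n$. Define
$$L(\mathbf S)=\frac1\gamma\log\Big(\frac1d\sum_k\cosh(\gamma S_k)\Big),\qquad H_n=L(\mathbf S_n)+\frac{\|\mathbf a-\mathbf q_n\|^2}{2\eta}.$$
Then $L(\mathbf S)\ge\max(0,\|\mathbf S\|_\infty-\ell/\gamma)$ and $H_0\le1/\eta$.

Let $p_n$ be the probability vector on $\{1,\dots,d\}\times\{+,-\}$ with $p_n(k,\pm)\propto e^{\pm\gamma S_{nk}}$. Then $w_{nk}=p_n(k,+)-p_n(k,-)$. Write $\mathrm{KL}_n=\mathrm{KL}(p_n\|p_{n-1})$ and $\Delta_n=\|p_n-p_{n-1}\|_1\le2$. The definition of relative entropy gives
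$$L(\mathbf S_n)-L(\mathbf S_{n-1})=\mathbf w_n^\top\hat{\mathbf g}_n-\mathrm{KL}_n/\gamma.$$
Since $\mathbf a-\mathbf q_{n-1}=\mathbf a-\mathbf b_n+\eta\mathbf w_{n-1}$, expanding the square gives
$$\frac{\|\mathbf a-\mathbf q_n\|^2-\|\mathbf a-\mathbf q_{n-1}\|^2}{2\eta}=-\mathbf w_n^\top\mathbf g_n+\frac\eta2\|\mathbf w_n-\mathbf w_{n-1}\|^2-\frac\eta2\|\mathbf w_{n-1}\|^2.$$
When these two identities are added, the population residual $\mathbf g_n$ cancels. By (B.1),
$$H_n-H_{n-1}\le\Big(\mathbf w_n^\top\boldsymbol\zeta_n-\frac{\mathrm{KL}_n}{2\gamma}\Big)+\Big(\eta\Delta_n^2-\frac{\mathrm{KL}_n}{2\gamma}\Big).$$
By Pinsker's inequality and (C.1), the second bracket is at most $(\eta-1/(4\gamma))\Delta_n^2\le\lambda$. The Gibbs variational inequality bounds the first bracket, and we obtain
$$H_n-H_{n-1}\le\lambda+\frac{\log\Lambda_n}{2\gamma},\qquad\Lambda_n:=\sum_{k,\pm}p_{n-1}(k,\pm)\,e^{\pm2\gamma\zeta_{nk}}.\tag{C.2}$$

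**Step 2: the accumulated noise.** Let $J_n$ be the indicator that $\mathcal P$ holds and that, for every $i\le n$, both $\|\mathbf a-\mathbf b_i\|\le3$ and $\bigcap_k\mathcal G_{ik}$ hold. The vectors $p_{n-1}$ and $\mathbf b_n$ are $\mathcal F_{t_{n-1}}$-measurable. By Lemma B.2, the $2d+1$ processes
$$J_ne^{-2C_2\gamma\lambda n}\prod_{i\le n}\Lambda_i,\qquad J_ne^{-2C_2\gamma\lambda n}\exp\Big(\pm2\gamma\sum_{i\le n}\zeta_{ik}\Big)$$
are nonnegative supermartingales with initial value at most one.

By Ville's maximal inequality, all of them stay below $e^{4\ell}$ with probability at least $1-(2d+1)e^{-4\ell}$. On that event, whenever $J_n=1$, (A.1) gives
$$\max\Big\{\frac1{2\gamma}\sum_{i\le n}\log\Lambda_i,\ \Big\|\sum_{i\le n}\boldsymbol\zeta_i\Big\|_\infty\Big\}\le C_2N\lambda+\frac{2\ell}\gamma\le(C_2+16)N\lambda.\tag{C.3}$$
Intersect these events over all rows with $\mathcal P$ and with all $Nd^2$ events $\mathcal G_{nk}$. The complement has probability at most
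$$(2d^2+9d)e^{-4\ell}+\frac\delta{4Nd}+\frac\delta4\le\delta.$$
We work on this intersection from now on.

**Step 3: the iterates stay bounded.** Since $\mathbf b_1=\mathbf 0$, (B.1) gives $J_1=1$. Suppose $J_n=1$. By (C.2), (C.3) and the choice of $c_1$,
$$H_n\le1/\eta+(C_2+17)N\lambda\le2/\eta.$$
Hence $\|\mathbf a-\mathbf q_n\|\le2$ and $\|\mathbf a-\mathbf b_{n+1}\|\le2+\sqrt2\,\eta\le3$. By induction, $J_N=1$ and $H_N\le2/\eta$.

**Step 4: averaging.** The bound on $H_N$ gives $\|\mathbf S_N\|_\infty\le2/\eta+\ell/\gamma\le(2/c_1+8)N\lambda$. By linearity and (C.3),
$$\Big\|\bar{\boldsymbol\Sigma}\Big(\mathbf a-\frac1N\sum_{n=1}^N\mathbf b_n\Big)\Big\|_\infty=\frac1N\Big\|\mathbf S_N-\sum_{n=1}^N\boldsymbol\zeta_n\Big\|_\infty\le\Big(\frac2{c_1}+C_2+24\Big)\lambda.$$
Now $(\hat{\mathbf A}-\mathbf A)\boldsymbol\Sigma=\mathbf D(\mathbf M-\bar{\mathbf A})\bar{\boldsymbol\Sigma}\mathbf D$ and $\hat\sigma_k^2\le2\Sigma_{kk}$. This proves (5.3). Multiplying on the right by $\boldsymbol\Sigma^{-1}$ proves (5.4).

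For (5.5), note that $\tilde A_{jk}=0$ if $|A_{jk}|\le\epsilon$, and that $|\tilde A_{jk}-A_{jk}|\le3\epsilon$ in every case. Therefore
$$|\tilde A_{jk}-A_{jk}|\le3\min(|A_{jk}|,\epsilon)\le3|A_{jk}|^\alpha\epsilon^{1-\alpha}.$$
Summing over $k$ completes the proof. ∎

## Appendix D. Proof of Theorem 5.5

We use a mixture of covariance matrices of the kind employed by Ren et al. (2015) and Cai & Guo (2017), embedded in a process that repeats its draws. Set
$$\vartheta=\frac\tau{10},\quad n=\Big\lceil\frac{40T}\vartheta\Big\rceil,\quad\rho^2=\frac{\log d}{24n},\quad k=\Big\lfloor\frac\kappa{2\rho}\Big\rfloor,\quad q=\Big\lfloor\frac{d-2}k\Big\rfloor.$$
The assumptions give $\rho\asymp\sqrt{\tau\log d/T}$ and $\kappa\rho\le1/2$. Consequently $\kappa\rho/4\le k\rho^2\le1/4$, $k\le CT\le Cd^{1/3}$ and $q\ge cd^{2/3}$.

**The draws.** Fix $k$ disjoint groups of $q$ coordinates in $\mathbb R^{d-2}$. Let $\mathcal V$ consist of the vectors with one entry $\rho$ in each group and zeros elsewhere.

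For $\mathbf v\in\mathcal V\cup\{\mathbf 0\}$, let $P_{\mathbf v}$ be the centered Gaussian law of $(y,x,\mathbf z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ whose covariance agrees with the identity except that $\mathrm{Cov}(\mathbf z,y)=\mathrm{Cov}(\mathbf z,x)=\mathbf v$. Write this covariance as $\mathbf I+\boldsymbol\Delta_{\mathbf v}$. We have $\|\boldsymbol\Delta_{\mathbf v}\|_2\le1/\sqrt2$.

Let $r=\|\mathbf v\|_2^2\le1/4$. The inverse covariance of $(x,\mathbf z)$ and the regression coefficient of $y$ on $(x,\mathbf z)$ are
$$\boldsymbol\Omega=\frac1{1-r}\begin{pmatrix}1&-\mathbf v^\top\\-\mathbf v&(1-r)\mathbf I+\mathbf v\mathbf v^\top\end{pmatrix},\qquad\boldsymbol\beta=\frac1{1-r}\begin{pmatrix}-r\\\mathbf v\end{pmatrix}.$$
In particular, $\|\boldsymbol\Omega\|_1\le\max\{2,\frac43(1+k\rho)\}\le\kappa$.

**The process.** Let $(y_t,x_t,\mathbf z_t)_{t\in\mathbb Z}$ be the stationary sequence defined as follows. Independently at each time $t$, make a fresh draw from $P_{\mathbf v}$ with probability $1/\vartheta$, and otherwise repeat the value at time $t-3$. Any three consecutive terms are independent.

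Put $\boldsymbol X_t=(y_{t-1},x_t,\mathbf z_t^\top)^\top$. Let $\mathbf A$ have first row $(0,\boldsymbol\beta^\top)$ and all other rows zero. Then $\boldsymbol X_{t-1}$ and $\boldsymbol E_t=\boldsymbol X_t-\mathbf A\boldsymbol X_{t-1}$ are independent nonsingular Gaussian vectors. So Definition 3.1 holds, with $\boldsymbol\Sigma^{-1}=\mathrm{diag}(1,\boldsymbol\Omega)$, $K\le\kappa$ and $\mathbf A^2=\mathbf 0$. When $\tau=10$, every draw is fresh and the innovations are i.i.d.

Suppose each residue class modulo 3 receives a fresh draw at some time in $\{1,\dots,i-1\}$. Then $(\boldsymbol X_t)_{t\ge i}$ depends only on randomness generated after time 0. Hence $\phi(i)\le3(1-1/\vartheta)^{\lfloor(i-1)/3\rfloor}$, where a zeroth power is read as one. It follows that $\tau_0\le1+9\vartheta\le\tau$, so the process belongs to $\mathcal E(\kappa,\tau)$.

**Testing.** For $\mathbf v,\mathbf v'\in\mathcal V$, Gaussian integration gives
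$$\int\frac{dP_{\mathbf v}\,dP_{\mathbf v'}}{dP_{\mathbf 0}}=\det(\mathbf I-\boldsymbol\Delta_{\mathbf v}\boldsymbol\Delta_{\mathbf v'})^{-1/2}=\frac1{1-2\mathbf v^\top\mathbf v'}\le e^{4\mathbf v^\top\mathbf v'}.$$
If $\mathbf v,\mathbf v'$ are independent and uniform on $\mathcal V$, then $\mathbf v^\top\mathbf v'/\rho^2$ is binomial with parameters $k$ and $1/q$. Therefore
$$1+\chi^2\Big(\frac1{|\mathcal V|}\sum_{\mathbf v\in\mathcal V}P_{\mathbf v}^{\otimes n}\,\Big\|\,P_{\mathbf 0}^{\otimes n}\Big)\le\exp\Big(\frac{ke^{4n\rho^2}}q\Big)\le\exp(Cd^{-1/6}).$$
For large $d$, the total variation distance between these two laws is at most $1/10$.

The pattern of repetitions has a law that does not depend on $\mathbf v$. The expected number of distinct draws entering $\boldsymbol X_1,\dots,\boldsymbol X_T$ is at most $3+T/\vartheta\le4T/\vartheta$. This number therefore exceeds $n$ with probability at most $1/10$. So the law of the observations under $\mathbf v=\mathbf 0$ is within $1/5$, in total variation, of their law under the mixture over $\mathcal V$.

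Finally, $A_{12}=0$ when $\mathbf v=\mathbf 0$, and $|A_{12}|\ge k\rho^2\ge\kappa\rho/4$ when $\mathbf v\in\mathcal V$. Any estimator thus has error at least $\kappa\rho/8$ with probability at least $2/5$ under one of these processes. ∎

## Appendix E. Proof of Proposition 5.1

Orthonormalize the countably many variables $X_{tj}$ with respect to their joint scatter. This gives an infinite sequence whose finite marginals are spherical. By Schoenberg's (1938) theorem, such a sequence is a scale mixture of i.i.d. standard normal variables. Hence $\{\boldsymbol X_t\}$ has the law of $\{\nu\boldsymbol X_t'\}$, where $\{\boldsymbol X_t'\}$ is the Gaussian VAR process with parameters $(\mathbf A,\boldsymbol\Psi)$ and $\nu>0$ is independent of it.

By the ergodic theorem, $\nu^2\Sigma_{11}$ is the limit of averages of $X_{t1}^2$, both over $t\le0$ and over $t\ge n$. If $\nu$ were not constant, some event determined by $\nu$ would have probability in $(0,1/2]$. This would force $\Phi(n)\ge1/2$ for every $n$, contradicting $\Theta<T/2$. So the process is Gaussian.

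A stationary Gaussian scalar series has $\phi(n)=0$ if its autocovariances vanish at all lags of at least $n$. Otherwise $\phi(n)=1$, as one sees by conditioning on an extreme value of one past observation (compare Ibragimov & Linnik, 1971). Thus $\Theta$ is an integer, and $\Phi(n)=0$ for $n>\Theta$.

Let $\boldsymbol\Gamma_n=\mathbf A^n\boldsymbol\Sigma$. For $n>\Theta$, subtract the lag-$n$ autocovariances of $X_{tj}+X_{t+1,k}$ and $X_{tj}-X_{t+1,k}$. Both vanish for all $j,k$, so $\boldsymbol\Gamma_{n-1}=-\boldsymbol\Gamma_{n+1}^\top$. It follows that $\|\boldsymbol\Gamma_\Theta\|_2=\|\boldsymbol\Gamma_{\Theta+2i}\|_2$ for every $i\ge0$. The right side tends to zero as $i\to\infty$, so $\mathbf A^\Theta=\mathbf 0$. ∎
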